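\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib}
\bibpunct{(}{)}{,}{a}{,}{,}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cPr}{\mathcal{P}^{\mathrm{reg}}}
\newcommand{\cE}{\mathcal{E}_{\mathrm{P}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\sk}{{\sigma\kappa}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Additive Classifiers under Label Noise:\\ Optimal Rates and the Computational\\ Price of Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Additive models are popular because they can be interpreted and because their learning rates do not deteriorate with the number $s$ of inputs. We ask whether a robust and efficiently computable classifier can keep both properties. Our leading example is an additive logistic model with $\beta$-H\"older components whose labels are flipped with an unknown, input-dependent probability bounded away from $1/2$. The minimax rate is still $n^{-\beta/(2\beta+1)}$, but support vector machines with additive kernels are not even consistent for the classification risk.

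For all $\beta>0$ and $s\ge2$ we construct a polynomial-time method which returns an additive function and attains the rate $n^{-\beta/(2\beta+s/2)}$ up to logarithms. Under the noisy XOR hypothesis this exponent is optimal among all polynomial-time methods. For efficient robust classification, additivity therefore reduces the dimension exactly to $s/2$ rather than to $1$. The gap disappears if $\beta\ge1$ and the additive score crosses zero with a slope bounded from below. In this case a simpler polynomial-time method attains, up to a logarithm, the dimension-free minimax rate $n^{-2\beta/(3\beta+1)}$.
\end{abstract}

\section{Introduction}

An additive predictor has the form
$$
 f(x_1,\dots,x_s)=f_1(x_1)+\dots+f_s(x_s).
$$
Each of its components can be plotted and explained. Moreover, in a generalized additive model $f$ can be estimated as fast as a function of one variable \citep{Stone86}.

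\citet{CH10} showed how to fit such predictors by support vector machines (SVMs): one adds kernels on the individual coordinates and minimizes a convex Lipschitz loss. They proved risk consistency and robustness, named regression, quantile regression and classification as applications, and asked how much is gained in the rate of convergence. \citet{CZ16} obtained dimension-free rates for the convex risk, with quantile regression as their main example.

In classification the convex risk is only a substitute for the probability of error. The substitution is justified when one minimizes over all measurable functions, but an additive kernel is designed precisely not to do so. Suppose that the Bayes classifier is the sign of a smooth additive function, while the reliability of the labels varies with $x$ in an unknown way. Direct minimization of the training error then still has the univariate rate, but no efficient algorithm for it is known. Which rate can be reached in polynomial time, and can it be reached by an additive predictor?

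This paper answers both questions. We obtain the following exponents $\varrho$ in the rate $n^{-\varrho}$, up to logarithmic factors.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
 & all methods & polynomial time\\ \hline
general additive score, $\beta>0$ & $\beta/(2\beta+1)$ & $\beta/(2\beta+s/2)$\\
regular decision boundary, $\beta\ge1$ & $2\beta/(3\beta+1)$ & $2\beta/(3\beta+1)$
\end{tabular}
\end{center}
Both polynomial-time rates are attained by additive predictors. The optimality of the exponent $\beta/(2\beta+s/2)$ rests on the conjectured hardness of noisy XOR. Everything else is unconditional.

The left column follows from familiar arguments \citep{MT99,Yang99,CN08}. The right column is, to our knowledge, new. Efficient classifiers for unstructured boundaries, such as those of \citet{SN06}, have rates governed by the full dimension. The closest earlier work is that of \citet{DLS13} on halfspaces over sparse vectors, a discrete analogue of additive classifiers. They found a gap between statistical and efficient sample sizes for three active features and, using \citet{HKS12}, no polynomial gap for two. Their lower bound uses distributions whose Bayes classifier is not a halfspace. Their algorithms do not return halfspaces, and applying them to binned inputs makes no use of higher smoothness. Hardness results in which the Bayes classifier is a halfspace, such as \citet{DK22}, let the number of inputs grow. Here $s$ is fixed.

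Our algorithms build on several known ideas. Searching for a reweighting that refutes the current hypothesis, and passing it to an online gradient method, goes back to \citet{CKMY20} and \citet{DKKTZ21}. Inverse-margin weights appear in \citet{CKST24}, and localization to a band in \citet{ABHU15} and \citet{DKTZ20}. The results in these papers that reach the Bayes risk of a halfspace in polynomial time need feature distributions resembling log-concave ones, which spline features do not have. We replace that assumption by a geometric inequality for additive piecewise polynomials (Lemma~\ref{lem:geo}). It shows that, for every degree of smoothness, a poor predictor can be refuted by its own decision boundary together with step functions on a coarse grid. The search over these step functions is a tensor problem, which we relax in the spirit of \citet{BM16}.

Section~\ref{sec:back} fixes the notation and states the hardness hypothesis. Section~\ref{sec:main} presents the model, the methods and the theorems. Examples follow in Section~\ref{sec:ex}, and limitations are discussed in Section~\ref{sec:disc}. The proofs are collected in the Appendix.

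\section{Background on classification and computation}\label{sec:back}

Let $s\ge2$. We observe $n$ independent copies of $(X,Y)$ with distribution $\PP$ on $[0,1]^s\times\{-1,1\}$, and write $\eta(x)=\Ex(Y\mid X=x)$. A real function $q$ predicts the label $\sign q(x)$, where $\sign0=1$. Its probability of error exceeds the Bayes risk by
$$
 \cE(q)=\int|\eta|\,\one\{\sign q\ne\sign\eta\}\,d\PP_X .
$$
Given bounded continuous kernels $k_j$ on $[0,1]$ with reproducing kernel Hilbert spaces $H_j$, let $H$ be the space belonging to $k_1+\dots+k_s$. The \emph{additive SVM} $f_{n,\lambda}$ minimizes
$$
 \frac1n\sum_{i=1}^n\big(1-Y_iq(X_i)\big)_++\lambda\|q\|_H^2,\qquad q\in H .
$$

A \emph{polynomial-time method} is a randomized algorithm which reads the labels and the binary digits of the inputs, stops after $n^{O(1)}$ steps, and returns a classifier that can be evaluated in $n^{O(1)}$ steps. The classifier need not be additive.

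The \emph{noisy XOR problem} has an integer parameter $k\ge3$ and rational parameters $\mu>0$ and $\nu\ge0$. For $N\in\mathbb N$, put
$$
 m=\lceil N^\mu\rceil,\qquad \rho=1/\lceil2N^\nu\rceil .
$$
A hidden vector $z$ is uniform on $\{-1,1\}^N$. Given $z$, one observes $m$ independent pairs $(S,y)$, where $S$ is a uniform $k$-subset of $\{1,\dots,N\}$ and $y\in\{-1,1\}$. In the \emph{planted} case $\Ex(y\mid S,z)=\rho\prod_{i\in S}z_i$. In the \emph{null} case this conditional mean is $0$.

\medskip\noindent
\textbf{Noisy XOR hypothesis.}
\textit{If $\mu-2\nu<k/2$, no randomized polynomial-time test distinguishes the two cases with error probabilities tending to zero.}
\medskip

Thus the conjectured threshold is $m\rho^2\approx N^{k/2}$. The constant-noise case $\nu=0$ is a standard assumption in the tradition of \citet{Feige02}. The version with small bias is formulated for $k/2\le\mu\le k$ by \citet[\S\,2.1]{BH26}. For $\mu\ge k$ the problem is a discrete form of tensor principal component analysis. Evidence from low-degree polynomials is given by \citet{Mao26}.

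\section{Classification in additive models}\label{sec:main}

\subsection{Model and assumptions}

Fix $\beta>0$ and an integer $A\ge5$, and let $\ell=\lceil\beta\rceil-1$. The norm $\|\cdot\|_{C^\beta}$ is the maximum of the supremum norms of the derivatives of order $0,\dots,\ell$ and the $(\beta-\ell)$-H\"older constant of the derivative of order $\ell$. We denote by $\cP(\beta,A)$ the set of distributions with the following properties.

\medskip\noindent
\textbf{Main assumptions}
{\itshape
\begin{enumerate}
\item[(i)] $\PP_X$ has a density with values in $[1/A,A]$.
\item[(ii)] $\eta=a\cdot f$, where $a:[0,1]^s\to[1/A,A]$ is measurable.
\item[(iii)] $f=f_1+\dots+f_s$ with $\|f_j\|_{C^\beta}\le A$ for every $j$.
\end{enumerate}}

The Bayes classifier is then $\sign f$. The factor $a$ describes the reliability of the labels. It is unknown, may depend on all inputs jointly, and need not be continuous. In this paper \emph{robustness} means a guarantee that holds uniformly over $a$.

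The subclass $\cPr(\beta,A)$ of distributions with a \emph{regular boundary} is defined by one more condition.
{\itshape
\begin{enumerate}
\item[(iv)] Whenever $|f(x)|\le1/A$, there is a $j$ such that $[x_j-1/A,\,x_j+1/A]\subset[0,1]$ and $|f_j(t)-f_j(t')|\ge|t-t'|/A$ for all $t,t'$ in this interval.
\end{enumerate}}
\noindent
By compactness, (iv) holds for large $A$ if $f$ is continuously differentiable and every zero $x$ of $f$ has a coordinate with $0<x_j<1$ and $f_j'(x_j)\ne0$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $s$, $\beta$ and $A$.

\subsection{Consistency and minimax rates}

Consistency for the hinge risk within the additive class does not give consistency for the classification risk, even in the most favourable part of our model. For linear classifiers, related failures of convex losses are known from \citet{LS10} and \citet{ABHU15}.

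\begin{Proposition}\label{prop:svm}
There is a distribution $\PP$ which, for every $\beta$, lies in $\cPr(\beta,A)$ for some $A$ and has the following property. If each $H_j$ is dense in $L_1[0,1]$, $\lambda_n\to0$ and $\lambda_n^2n\to\infty$, then $\cE(f_{n,\lambda_n})$ converges in probability to a positive constant.
\end{Proposition}

The obstacle is not a lack of information.

\begin{Proposition}\label{prop:minimax}
With the infimum taken over all learning methods,
\begin{align*}
 c\,n^{-\beta/(2\beta+1)}&\le\inf_{\hat f}\sup_{\PP\in\cP(\beta,A)}\Ex\,\cE(\hat f)\le C\,n^{-\beta/(2\beta+1)},\\
 c\,n^{-2\beta/(3\beta+1)}&\le\inf_{\hat f}\sup_{\PP\in\cPr(\beta,A)}\Ex\,\cE(\hat f).
\end{align*}
\end{Proposition}

\subsection{Learning rates in polynomial time}\label{sec:alg}

\begin{Theorem}[General additive score]\label{thm:general}
For all $s\ge2$, $\beta>0$ and $A$ there is a polynomial-time method which returns an additive function $\hat f$ and satisfies, for $n\ge2$,
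$$
 \sup_{\PP\in\cP(\beta,A)}\Ex\,\cE(\hat f)\le C\,n^{-\beta/(2\beta+s/2)}(\log n)^{(s+10)/4}.
$$
\end{Theorem}

\begin{Theorem}[Regular boundary]\label{thm:regular}
For all $s\ge2$, $\beta\ge1$ and $A$ there is a polynomial-time method which returns an additive function $\hat f$ and satisfies, for $n\ge2$,
$$
 \sup_{\PP\in\cPr(\beta,A)}\Ex\,\cE(\hat f)\le C\Big(\frac{\log n}{n}\Big)^{2\beta/(3\beta+1)}.
$$
\end{Theorem}

The two methods use the same iteration. Divide $[0,1]$ into $K\le n$ equal intervals, called \emph{pieces}. For Theorem~\ref{thm:general}, the feature map $\Phi:[0,1]^s\to\mathbb R^D$ lists the functions $\one_J(x_j)\,(K(x_j-\inf J))^i$ for all $j$, all pieces $J$ and $0\le i\le\ell$. For Theorem~\ref{thm:regular}, it lists their integrals from $0$ to $x_j$ and the constant $1$. In both cases $\langle\Phi(x),\Phi(x')\rangle$ is an additive kernel and $D\le CK$.

There are an integer $R\le C$ and a number $\delta\asymp K^{-\beta}$ such that every $f$ in (iii) has an approximation
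\begin{equation}\label{eq:approx}
 p=\langle\theta^*,\Phi\rangle,\qquad\theta^*\in[-R,R]^D,\qquad\|p-f\|_\infty\le\delta .
\end{equation}
In the first case, use Taylor polynomials. In the second, integrate the piecewise $L_2$-projection of $f_j'$; the projection error is $O(K^{1-\beta})$ and has integral zero on each piece.

A \emph{candidate} is a function $q=\langle\theta,\Phi\rangle$ with $\theta\in[-R,R]^D\cap n^{-5}\mathbb Z^D$. Candidates are bounded by $C$, and in the second case they are also $C$-Lipschitz. Split the sample into two halves with empirical means $\Ex_1$ and $\Ex_2$. The first half is used to attach a weight function $v_q(x,y)$ to a candidate $q$. Starting from $\theta_1=0$, put
\begin{equation}\label{eq:update}
 q_t=\langle\theta_t,\Phi\rangle,\qquad
 \theta_{t+1}=\Pi\big(\theta_t+n^{-3}\,\Ex_2[v_{q_t}\Phi]\big),
\end{equation}
where $\Pi$ clips each coordinate to $[-R,R]$ and rounds it to $n^{-5}\mathbb Z$. The output $\hat f$ is drawn uniformly from $q_1,\dots,q_T$ with $T=n^5$.

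For Theorem~\ref{thm:regular} the weight is
\begin{equation}\label{eq:vreg}
 v_q=\frac y\delta\,\one\{|q|\le\delta\}+\hat h\,\one\{\hat hq\le0\},
\end{equation}
where $\hat h$ is a histogram rule with a fixed cell width and values in $\{-1,0,1\}$.

For Theorem~\ref{thm:general} we also look for regions where $|q|$ is much too large or too small, or where $q$ has the wrong sign. Let $B=2A$. For $\sigma,\kappa\in\{-1,1\}$ define
$$
 \psi_\sk=\one\{\sigma q>\delta\}\;\sigma\kappa\,(y-B^\kappa q).
$$
Let $\hat g_\sk$ maximize $\Ex_1[g\psi_\sk]$, up to an error $1/n$, over a convex set $\cG_q$ of $[0,1]$-valued step functions. This set is specified in the Appendix, and the maximization is a semidefinite program. With $b_1=0$ and $b_{-1}=2/B$, put
\begin{equation}\label{eq:vgen}
 v_q=\frac y\delta\,\one\{|q|\le\delta\}+\sum_{\sigma,\kappa}\hat g_\sk\,\one\{\sigma q>\delta\}\,\frac{y-b_\kappa q}{|q|}.
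\end{equation}

\subsection{The price of robustness}

For $s=2$, Theorem~\ref{thm:general} gives the minimax rate up to logarithms. For $s\ge3$ it does not, and the next result shows that the loss is forced by computation.

\begin{Theorem}[Lower bound]\label{thm:lower}
Assume the noisy XOR hypothesis, and let $\beta>0$ and $\varrho>\beta/(2\beta+s/2)$. Then there is an $A$ such that no polynomial-time method satisfies
$$
 \sup_{\PP\in\cP(\beta,A)}\Ex\,\cE(\hat f)=O(n^{-\varrho}).
$$
This remains true if $\PP_X$ is known to be uniform. If the hypothesis is assumed only for $\nu=0$, the same conclusion holds for $\varrho>\beta/(\beta+s/2)$.
\end{Theorem}

Already the constant-noise hypothesis thus implies that the best polynomial-time exponent tends to zero as $s$ grows. A parity is not the sign of an additive function, so XOR equations cannot be used as labels directly. The proof averages several parities into a product of slightly asymmetric factors. A high level set of this product is also a level set of an additive function.

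\section{Examples}\label{sec:ex}

\subsection{Additive logistic models with unreliable labels}

Suppose that the true labels have conditional mean $\tanh f(x)$, with $f$ as in (iii), and that each is flipped with probability $\pi(x)\le\pi_0<1/2$. Then $\eta=(1-2\pi)\tanh f$, and (ii) holds for large $A$. Conversely, every $\eta$ satisfying (ii), (iii) and $|\eta|\le1/2$ has this form, with $2Af$ in place of $f$. This covers the distributions used for Theorem~\ref{thm:lower}.

Take $\beta=2$ and $s=20$. The minimax exponent is $2/5$ with or without flips. Once flips are allowed, the polynomial-time exponent is $1/7$ under the noisy XOR hypothesis. For regular boundaries it is $4/7$.

\subsection{Median regression with a binary response}

Let $Y=\sign(f(X)+e)$, where $e$ has conditional median zero. This is the model of \citet{Manski85} with an additive index. If the conditional density of $e$ is bounded above and away from zero on $[-sA,sA]$, then (ii) holds after enlarging $A$, whatever the form of the heteroscedasticity.

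For instance, let $x_s$ be a quoted premium, and let $Y$ record whether a client accepts it. Assume that the median willingness to pay is an additive function $g(x_1,\dots,x_{s-1})$ with values in $[1/4,3/4]$. Then $f=g-x_s$ satisfies (iv) with $j=s$ for $A\ge8$. For $\beta\ge1$, Theorem~\ref{thm:regular} gives an additive acceptance rule whose rate exponent does not depend on the number of client characteristics.

\section{Discussion}\label{sec:disc}

For classification, the question of how much an additive structure improves the learning rate has two answers. With a regular boundary one can have interpretability, robustness to label noise, polynomial running time and a dimension-free optimal rate together. Without regularity the first three remain available, but under the noisy XOR hypothesis the effective dimension is exactly $s/2$. The hard distributions place one class on many small islands inside the other, arranged so that no proper subset of the inputs reveals them.

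Some limitations should be noted. The methods use $\beta$ and $A$, and their running times are polynomials of high degree. We have not optimized the logarithmic factors. In Theorem~\ref{thm:lower} the constant $A$ grows as $\varrho$ approaches the critical exponent, so the theorem does not determine the best exponent for a fixed, mild level of label noise. Finally, we have not treated gross errors in the inputs, which the bias bounds of \citet{CH10} allow.

\appendix
\section*{Appendix: Proofs}

We may assume that $n$ is large and even. We fix a function $\phi:\mathbb R\to[0,1]$ which is piecewise polynomial with rational data, has $\lceil\beta\rceil$ continuous derivatives, vanishes outside $(0,1)$ and equals $1$ on $[1/4,3/4]$. Both negative results use the following observation.

\begin{Lemma}\label{lem:prod}
Let $0<\gamma_0<\gamma<1$. Let $\Lambda$ be a smooth increasing function on $[-1,1]$ which equals $\log$ on $[\gamma_0,1]$. There is a constant $C$, depending only on $s,\gamma_0,\gamma$ and $\Lambda$, such that for all $h_1,\dots,h_s\in[-\gamma_0,1]$
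$$
 \prod_jh_j-\gamma=a\Big(\sum_j\Lambda(h_j)-\log\gamma\Big)\quad\text{for some }a\in[1/C,C].
$$
\end{Lemma}

\begin{proof}
If all $h_j\ge\gamma_0$, the mean value theorem gives $a\in[\gamma_0^s,1]$. Otherwise $|h_j|\le\gamma_0$ for some $j$. Then the left side lies in $[-2,\gamma_0-\gamma]$ and the bracket lies in $[s\Lambda(-1),\log(\gamma_0/\gamma)]$. Both are compact intervals of negative numbers.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:svm}]
The function $h(t)=\frac13\cos4\pi t-\frac23\cos2\pi t$ has integral zero, range $[-\frac12,1]$ and critical values $1,-\frac13,-\frac12$. Also $h(0)=h(1)=-\frac13$. Let $X$ be uniform and
$$
 \eta(x)=\tfrac18\big(h(x_1)h(x_2)-\tfrac34\big).
$$
Lemma~\ref{lem:prod} gives (ii) and (iii). At a zero of $\eta$, one of $h(x_1),h(x_2)$ lies in $[\frac34,1)$, which gives (iv).

Every additive $q$ with integrable components satisfies $\Ex[\eta q]=-\frac3{32}\Ex q$. Its hinge risk therefore is
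$$
 \Ex\Big[1-\eta q+\tfrac{1+\eta}2(q-1)_++\tfrac{1-\eta}2(-1-q)_+\Big]\ \ge\ \tfrac{29}{32}+\tfrac3{32}\,\Ex|q+1|,
$$
where we used $(1-\eta)/2\ge\frac6{32}$. Equality holds for $q=-1$. By \citet[Theorem 3]{CH10}, under the stated conditions the hinge risk of $f_{n,\lambda_n}$ converges in probability to the infimum over these $q$. Hence $\|f_{n,\lambda_n}+1\|_{L_1}\to0$ and $\cE(f_{n,\lambda_n})\to\Ex\,\eta_+>0$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
The signs of the additive piecewise polynomials form a class of VC dimension at most $CK$, and $\cE(p)\le A\delta$ by (\ref{eq:approx}). Minimizing the training error thus gives $C(\sqrt{K/n}+K^{-\beta})$. Take $K\asymp n^{1/(2\beta+1)}$.

For the lower bounds let $X$ be uniform, $\delta=cK^{-\beta}$ and $\omega\in\{0,1\}^K$. For the first one take
$$
 \eta=f=\delta\sum_{i=0}^{K-1}(2\omega_i-1)\,\phi(Kx_1-i).
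$$
Two distributions that differ only in $\omega_i$ have squared Hellinger distance at most $C\delta^2/K$. The two excess risks which any classifier incurs on the corresponding strip sum to at least $c\delta/K$. Assouad's lemma \citep[Theorem 2.12]{Tsy09} gives the lower bound $c\delta$ when $n\delta^2\asymp K$.

For the second one take $f=x_2-\frac12-\delta\sum_i\omega_i\phi(Kx_1-i)$. Put $\eta=f$ where $|x_2-\frac12|\le2\delta$, and $\eta=x_2-\frac12$ elsewhere. Then (i)--(iv) hold. The two quantities above become $C\delta^3/K$ and $c\delta^2/K$. We obtain the lower bound $c\delta^2$ when $n\delta^3\asymp K$.
\end{proof}

We turn to the algorithms. The tuning parameters $K$ and $\delta$ are taken rational and are supplied with the input. We describe the calculations with exact inputs; $n^2$ binary digits suffice. Indeed, each indicator and step function used has polynomially many jumps along an axis-parallel line, and there are at most $e^{CK\log n}$ candidates. So, with probability at least $1-e^{-n}$, truncation changes none of their values on the sample. Its effect on the remaining quantities in each step is exponentially small.

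Theorems~\ref{thm:general} and~\ref{thm:regular} both rest on the next lemma. Write $Z_q=v_q\cdot(p-q)$.

\begin{Lemma}\label{lem:descent}
Fix the first half of the sample, and let $n^{-1}\le\delta\le1$. Suppose that there are numbers $\Delta>0$ and $S_q\ge0$ such that every candidate $q$ satisfies
$$
 |v_q|\le C/\delta,\qquad\Ex Z_q\ge cS_q-\Delta,\qquad\Ex Z_q^2\le C(S_q+\Delta)/\delta .
$$
Then, with probability at least $1-1/n$ over the second half,
$$
 \frac1T\sum_{t=1}^TS_{q_t}\le C\Big(\Delta+\frac{K\log n}{n\delta}\Big).
$$
\end{Lemma}

\begin{proof}
We have $|Z_q|\le C/\delta$. Bernstein's inequality and a union bound show that, with the stated probability, all candidates satisfy
$$
 \Ex_2Z_q\ge\Ex Z_q-C\sqrt{(S_q+\Delta)\frac{K\log n}{n\delta}}-C\frac{K\log n}{n\delta}
 \ge\frac c2S_q-C\Big(\Delta+\frac{K\log n}{n\delta}\Big).
$$
In (\ref{eq:update}), clipping does not increase the distance to $\theta^*$, and rounding increases its square by at most $CDn^{-5}$. Since $\|\Ex_2[v_q\Phi]\|\le Cn$ and $D\le Cn$,
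$$
 \|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2n^{-3}\,\Ex_2Z_{q_t}+Cn^{-4}.
$$
Summing over $t$ yields $T^{-1}\sum_t\Ex_2Z_{q_t}\le C/n$. Combine the two bounds.
\end{proof}

To define $\cG_q$ we need a semidefinite relaxation. For finite sets $U,V,W$, let $\cT$ be the set of functions $g$ on $U\times V\times W$ for which there are vectors of length at most $1$ with
\begin{align}
 g(u,v,w)&=\langle a_{uw},a_v'\rangle=\langle\tilde a_{vw},\tilde a_u'\rangle,\label{eq:T1}\\
 g(u,v,w)&=\langle\xi_{uv},\zeta_w\rangle,\qquad
 \langle\xi_{uv},\xi_{u'v'}\rangle=\langle\alpha_{uv'},\alpha'_{u'v}\rangle .\label{eq:T2}
\end{align}
Part (c) of the following lemma adapts arguments from the refutation of XOR formulas: the Cauchy--Schwarz step as in \citet{BM16}, the separation of frequent pairs as in \citet{AGK21}, and the degree weights of \citet{HKM23}. Iterating the matrix Khintchine inequality goes back to \citet{HP93}.

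\begin{Lemma}\label{lem:tensor}
Let $d=\max\{|U|,|V|,|W|,\sqrt{|U||V||W|}\}$.
\begin{enumerate}
\item[(a)] $\cT$ is convex and symmetric. If $F=F_1(u)+F_2(v)+F_3(w)$ is integer-valued and $|F|<N$ for an integer $N$, then $\one\{F\ge0\}\in4(2+\log N)\,\cT$.
\item[(b)] For an integer $\lambda\ge1$, a linear function can be maximized over $\{g\in\lambda\cT:0\le g\le1\}$ up to an error $1/n$ in polynomial time.
\item[(c)] For arbitrary points $(u_i,v_i,w_i)$ and independent fair signs $\ve_i$,
$$
 \Ex\sup_{g\in\cT}\sum_{i=1}^n\ve_i\,g(u_i,v_i,w_i)\le C\sqrt{nd\log(2n)}
$$
with a universal constant $C$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Symmetry is clear, and convexity follows by taking weighted orthogonal sums of the vectors. One-dimensional vectors show that $\cT$ contains all products $g_1(u)g_2(v)g_3(w)$ with $|g_j|\le1$. Fourier expansion modulo $2N$ gives
$$
 \one\{F\ge0\}=\sum_{-N<k\le N}c_k\,e^{\pi\mathrm ikF/N},\qquad c_0=\tfrac12,\quad|c_k|\le\tfrac1{2|k|}.
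$$
The real part of the $k$th term is $|c_k|$ times the cosine of a sum of three angles. Such a cosine is a sum of four products as above, and $\sum|c_k|\le2+\log N$.

(b) Conditions (\ref{eq:T1}) and (\ref{eq:T2}) describe four positive semidefinite Gram matrices with diagonal entries at most $1$, some of whose entries are identified. Take $g=0$, let the Gram matrix of $(\xi,\zeta)$ be $\frac14I$, and let the diagonal blocks of the other three be $\frac12I$. All eigenvalues are then at least $\frac14$. Mix this point with the all-ones solution, giving the latter weight $1/(2\lambda)$. The result has $\lambda g\equiv\frac12$ and is the centre of a feasible ball of inverse polynomial radius. The feasible set is bounded, so the ellipsoid method applies \citep{GLS88}.

(c) Since $|g|\le1$, we may assume $n>d$. Put $h=n/d$. We use the inequality
\begin{equation}\label{eq:nck}
 \Ex\Big\|\sum_i\ve_iM_i\Big\|\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum_iM_iM_i^\top\Big\|,\Big\|\sum_iM_i^\top M_i\Big\|\Big\}^{1/2}
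\end{equation}
for $d_1\times d_2$ matrices \citep[Theorem 4.1.1]{Tropp15}. All dimensions below are at most $n^3$.

\emph{Frequent pairs.} At most $d$ pairs $(u,w)$ occur more than $h$ times. Consider the indices $i$ with such a pair $r_i=(u_i,w_i)$. Give each such pair $r$, and each $v\in V$, a weight $\omega$ equal to $h$ plus its number of occurrences among these indices. Each of the two families of weights has sum at most $2n$. By (\ref{eq:T1}), these indices contribute at most $2n\|\sum_i\ve_iM_i\|$, where $M_i=e_{r_i}e_{v_i}^\top/\sqrt{\omega_{r_i}\omega_{v_i}}$. Both sums on the right of (\ref{eq:nck}) are diagonal with entries at most $1/h$. The expected contribution is thus at most $C\sqrt{nd\log n}$. Frequent pairs $(v,w)$ among the other indices are treated in the same way.

\emph{Remaining indices.} Now every pair $(u,w)$ and every pair $(v,w)$ occurs at most $h$ times. Split these indices into at most $2|W|$ groups, each with constant $w$ and size at most $\lceil n/|W|\rceil$. Write $i\sim k$ if $i\ne k$ lie in the same group. There are at most $2n^2/|W|$ such ordered pairs. Put $r(i,k)=(u_i,v_k)$ and
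$$
 \omega_r=h^2+\#\{(i,k):i\sim k,\ r(i,k)=r\},\qquad r\in U\times V .
$$
Then $\sum_r\omega_r\le3n^2/|W|$. Let
$$
 M_{ik}=e_{r(i,k)}e_{r(k,i)}^\top\big/\sqrt{\omega_{r(i,k)}\omega_{r(k,i)}}\quad\text{if }i\sim k,
$$
and $M_{ik}=0$ otherwise. By (\ref{eq:T2}) and the Cauchy--Schwarz inequality over the groups,
\begin{align}
 \Big(\sum_i\ve_ig(u_i,v_i,w_i)\Big)^2
 &\le2|W|\Big(n+\sum_{i\sim k}\ve_i\ve_k\langle\alpha_{r(i,k)},\alpha'_{r(k,i)}\rangle\Big)\notag\\
 &\le2nd+6n^2\Big\|\sum_{i,k}\ve_i\ve_kM_{ik}\Big\|.\label{eq:cs}
\end{align}
By decoupling \citep[Theorem 3.1.1]{PG99}, the expected norm is at most a universal constant times that obtained when $\ve_k$ is replaced by an independent copy $\ve_k'$. Applying (\ref{eq:nck}) to $\ve$ bounds the latter by $C\sqrt{\log n}$ times
$$
 \Ex\Big\|\sum_k\ve_k'\,[M_{1k}\cdots M_{nk}]\Big\|+\Ex\Big\|\sum_k\ve_k'\,[M_{1k}^\top\cdots M_{nk}^\top]\Big\|.
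$$
Apply (\ref{eq:nck}) again to the first term. One of the two sums is $\sum_{i,k}M_{ik}M_{ik}^\top$, which is diagonal with entries at most $h^{-2}$. The other is $G^\top G$, where $G$ has the block $M_{ik}$ in position $(k,i)$. The entries of $G$ are at most $h^{-2}$. A row of $G$ prescribes $(u_i,w_i)$ for its nonzero entries, and a column prescribes $(u_k,w_k)$. Hence every row and every column has at most $h$ nonzero entries, and $\|G\|\le1/h$. The second term is treated likewise, with $v$ in place of $u$.

The expected norm in (\ref{eq:cs}) is therefore at most $Ch^{-1}\log n$. So the right side of (\ref{eq:cs}) has expectation at most $Cnd\log n$.
\end{proof}

We now construct $\cG_q$ for a candidate $q=\sum q_j$. In coordinate $j$, call an interval $I$ with midpoint $t_I$ \emph{admissible} if the concentric interval $3I$ lies in one piece and
$$
 |q_j'(t)-q_j'(t_I)|\le\tfrac12|q_j'(t_I)|\qquad\text{for all }t\in3I .
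$$
Since the degree is fixed, this can be checked in polynomial time. Start with the pieces and halve every interval that is not admissible, for $\lceil\log_2n\rceil$ rounds.

If $q_j'$ does not vanish identically on a piece, then $q_j'(t)/q_j'(t_I)=\prod_z\big(1+\frac{t-t_I}{t_I-z}\big)$, with $z$ running over its complex roots. So $I$ is admissible whenever $t_I$ has distance at least $C|I|$ from these roots and from the ends of the piece. Each round therefore leaves at most $C$ non-admissible intervals per piece. The final partition has at most $CK\log n$ intervals, and the non-admissible ones have total length at most $C/n$.

Products of these intervals are called \emph{cells}. Dividing each interval into $N_0$ equal parts gives the \emph{fine cells}; the constant $N_0$ is fixed in the next proof. Let $U$ index the products of fine intervals in the first $\lfloor s/2\rfloor$ coordinates, and $V$ those in the next $\lfloor s/2\rfloor$. Let $W$ index the fine intervals of the last coordinate if $s$ is odd, and be a single point otherwise. Then $d\le(CK\log n)^{s/2}$. Define
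$$
 \cG_q=\big\{g\in8\lceil1+\log n\rceil\,\cT:\ 0\le g\le1\big\}.
$$

For the analysis, consider the additive functions $u_\sk=\sigma\kappa\,(f-B^{2\kappa}q)$ with components $u_{\sk,j}$. On a fine cell $I_1\times\dots\times I_s$, put
$$
 g^*_\sk=\one\Big\{\sum_j\big\lfloor n\inf_{I_j}u_{\sk,j}\big\rfloor\ge0\Big\}.
$$
Lemma~\ref{lem:tensor}(a) with $N=n^2$ shows that $g^*_\sk\in\cG_q$. If $g^*_\sk=1$ on a fine cell, then $u_\sk\ge0$ there. If $u_\sk\ge s/n$ on a fine cell, then $g^*_\sk=1$ there.

The conditional mean $\bar\psi_\sk$ of $\psi_\sk$ given $X$ satisfies
\begin{equation}\label{eq:psi}
 \bar\psi_\sk\ge u_\sk/B\qquad\text{wherever }\sigma q>\delta\text{ and }u_\sk\ge0 .
\end{equation}
By symmetry it suffices to check this for $\sigma=1$. For $\kappa=1$ we have $f>0$ and $\eta-Bq\ge f/B-Bq$. For $\kappa=-1$, the number $q/B-\eta$ is at least $q/B-Bf=Bu_\sk$ if $f\ge0$, and at least $(q-f)/B$ if $f<0$. In particular, all terms of
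$$
 \chi=\frac{f^2}\delta\,\one\{|q|\le\delta\}+\sum_{\sigma,\kappa}g^*_\sk\,\bar\psi_\sk
$$
are nonnegative. The next lemma is the central step.

\begin{Lemma}\label{lem:geo}
Every candidate $q$ satisfies $\cE(q)\le C\log n\,(\Ex\chi+\delta)$.
\end{Lemma}

\begin{proof}
We show that every cell $Q$ with admissible sides satisfies
\begin{equation}\label{eq:cell}
 \int_Q|p|\,\one\{pq\le0\}\,dx\le C\int_{Q'}(\chi+\delta)\,dx,
\end{equation}
where $Q'$ arises from $Q$ by tripling one side. This suffices. Indeed, $|f|\one\{fq\le0\}\le|p|\one\{pq\le0\}+\delta$, each point lies in at most $C\log n$ of the sets $Q'$, the other cells have total volume at most $C/n$, and (i) and (ii) hold.

Rescale $Q$ to $[0,1]^s$. Then $p$ and $q$ are polynomials of bounded degree on $[-1,2]^s$. Let $M=\max_Q(|p|+|q|)$. By equivalence of norms, there is a constant $C_0\ge1$ such that their first and second partial derivatives are bounded by $C_0M$ on $[-1,2]^s$. Put
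$$
 c_0=\frac1{24sB^2},\quad c_1=\frac{c_0}{4B^2},\quad r=\frac{c_1}{2C_0},\quad
 \vartheta=\frac{c_0r}{6B^2},\quad N_0=\Big\lceil\frac{8sB^2C_0}\vartheta\Big\rceil .
$$
If $\vartheta M<4\delta$, then (\ref{eq:cell}) is trivial. So let $\vartheta M\ge4\delta$. Denote by $e(x)$ the distance from $p(x)$ to the interval with endpoints $B^{-2}q(x)$ and $B^2q(x)$.

\emph{Case 1: $e(x)\ge\vartheta M$ for some $x\in Q$.} For a suitable sign $\iota$, both functions $\iota(p-B^{\pm2}q)$ are at least $\vartheta M$ at $x$. By the choice of $N_0$ and by (\ref{eq:approx}), both functions $\iota(f-B^{\pm2}q)$ are at least $\vartheta M/2\ge s/n$ on a fine cell $F\subset Q$.

At a point of $F$ with $|q|>\delta$, take $\sigma=\sign q$ and $\kappa=\sigma\iota$. Then $g^*_\sk=1$, and (\ref{eq:psi}) gives $\chi\ge\vartheta M/(2B)$. At a point of $F$ with $|q|\le\delta$ we have $|f|\ge\vartheta M/4\ge\delta$, so $\chi\ge\vartheta M/4$. As $F$ has volume $N_0^{-s}$, (\ref{eq:cell}) follows.

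\emph{Case 2: $e<\vartheta M$ on $Q$.} Then $|p|\le B^2|q|+\vartheta M$ on $Q$, whence $\max_Q|q|\ge M/(4B^2)$. Call a point of $Q$ \emph{wrong} if $pq\le0$ there. At a wrong point $e=|p|+B^{-2}|q|$, so
\begin{equation}\label{eq:wrong}
 |p|\le\vartheta M,\qquad|q|\le c_0rM/6 .
\end{equation}
We may assume that a wrong point exists. Then $q$ oscillates by at least $M/(8B^2)$ on $Q$, and some $q_j$ oscillates by at least $3c_0M$. By admissibility, $|q_j'|\ge c_0M$ on $[-1,2]$. After a reflection we may assume $q_j'>0$.

Fix a line in direction $j$ which contains a wrong point $t_1$, and regard $p$ and $q$ as functions on this line. By (\ref{eq:wrong}), $q$ has a unique zero $t_0\in[-1,2]$, and all wrong points of the line lie within $r/6$ of it.

We claim that $p$ is also steep near $t_1$. Suppose that $t_1+r\le1$; otherwise argue symmetrically with $t_1-r$. Then $q(t_1+r)\ge\frac56c_0rM$, and $e<\vartheta M$ gives $p(t_1+r)\ge4\vartheta M$. By (\ref{eq:wrong}), $p'\ge3\vartheta M/r=2c_1M$ somewhere in $[t_1,t_1+r]$. Since $|p''|\le C_0M$, we get
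$$
 p'\ge c_1M\qquad\text{on }[t_1-r,t_1+r].
$$
This interval contains $t_0$ and all wrong points of the line, and both $p$ and $q$ increase on it. Hence a wrong point $t$ satisfies $|p(t)|\le|p(t_0)|$ and $|t-t_0|\le|p(t_0)|/(c_1M)$. Therefore
$$
 \int_0^1|p|\,\one\{pq\le0\}\,dt\le\frac{2p(t_0)^2}{c_1M}.
$$
For $|t-t_0|\le\delta/(C_0M)$ we have $|q(t)|\le\delta$ and $|p(t_0)|\le|f(t)|+2\delta$. Thus $p(t_0)^2\le8\delta\,(\chi(t)+\delta)$ for these $t$. Integrating over them gives
$$
 \frac{p(t_0)^2}M\le4C_0\int_{-1}^2(\chi+\delta)\,dt .
$$
Integration over the lines proves (\ref{eq:cell}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Choose $K\asymp n^{1/(2\beta+s/2)}$, so that $K^{s/2}/n\asymp\delta^2$. There are polynomially many fine cells. By Lemma~\ref{lem:tensor}(b) the method runs in polynomial time. We use a deterministic solver, so that $v_q$ depends only on $q$ and the first half of the sample.

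The functions $\psi_\sk$ are bounded by $C$. Symmetrization, the contraction principle and Lemma~\ref{lem:tensor}(c) give
$$
 \Ex\sup_{g\in\cG_q}\big|(\Ex_1-\Ex)[g\psi_\sk]\big|\le C\Delta_0,\qquad\Delta_0:=\delta(\log n)^{3/2+s/4}.
$$
Apply the bounded differences inequality and a union bound over the candidates. The additional deviation is $C\sqrt{K\log n/n}\le C\Delta_0$. So, with probability at least $1-1/n$,
\begin{equation}\label{eq:unif}
 \Ex[\hat g_\sk\psi_\sk]\ge\Ex[g^*_\sk\psi_\sk]-C\Delta_0\qquad\text{for all }q,\sigma,\kappa .
\end{equation}
Fix a first half for which this holds.

By (ii), $\eta f\ge2\max\{f^2,\eta^2\}/B$. For every real $t$ it follows that
\begin{align*}
 \eta\,(f-t)&\ge\frac{f^2}B+t(\eta-Bt)+\frac{(\eta-Bt)^2}B,\\
 \Big(\eta-\frac{2t}B\Big)(f-t)&\ge\frac{f^2}B-t\Big(\eta-\frac tB\Big)+\frac{(f-t)^2}B .
\end{align*}
Taking $t=q$, we obtain
$$
 \frac{(\eta-b_\kappa q)(f-q)}{|q|}\ge\frac{f^2}{B|q|}+\bar\psi_\sk\qquad\text{on }\{\sigma q>\delta\}.
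$$
On $\{|q|\le\delta\}$ we have $\eta(f-q)/\delta\ge f^2/(B\delta)-C\delta$. Put $\bar q=\max\{|q|,\delta\}$ and
$$
 w=\one\{|q|\le\delta\}+\sum_{\sigma,\kappa}\hat g_\sk\one\{\sigma q>\delta\}\in[0,2],\qquad
 \Gamma=\Ex\big[wf^2/\bar q\big].
$$
Then (\ref{eq:vgen}) yields
$$
 \Ex[v_q(f-q)]\ge\sum_{\sigma,\kappa}\Ex[\hat g_\sk\psi_\sk]+\Gamma/B-C\delta .
$$
Moreover, $|\Ex(v_q\mid X)|\le w(A|f|+|q|)/\bar q$ and $A|f|\delta\le f^2/(2B)+C\delta^2$. Hence replacing $f-q$ by $p-q$ costs at most $\Gamma/(2B)+C\delta$.

Let $S_q=\Gamma+\sum_{\sigma,\kappa}\Ex[g^*_\sk\psi_\sk]$, so that $S_q\ge\Ex\chi$. By (\ref{eq:unif}),
$$
 \Ex Z_q\ge S_q/(2B)-C\Delta_0 .
$$
Finally, $|v_q|\le Cw/\bar q$ and $|Z_q|\le Cw(1+|f|/\bar q)$. Thus $\Ex Z_q^2\le C(1+\Gamma/\delta)\le C(S_q+\Delta_0)/\delta$.

Lemma~\ref{lem:descent} applies with $\Delta=C\Delta_0$. Since $s\ge2$, we have $K\log n/(n\delta)\le C\delta\log n\le C\Delta_0$. Together with Lemma~\ref{lem:geo} this gives
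$$
 \Ex\,\cE(\hat f)\le C\Delta_0\log n+2/n,
$$
which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Choose $K\asymp(n/\log n)^{1/(3\beta+1)}$, so that $K\log n/n\asymp\delta^3$. Put $\tau=1/(2A^2)$.

\emph{The histogram rule.} Partition $[0,1]^s$ into a fixed number of equal cubes on which $f$ oscillates by at most $\tau/(16A^2)$. On each cube, let $\hat h$ be the sign of the average label in the first half if this average has modulus at least $\tau/(4A)$. Otherwise let $\hat h=0$. With probability at least $1-1/n$, all averages are within $\tau/(8A)$ of their population values. On this event (ii) gives
$$
 \hat h=\sign f\ \text{ on }\{|f|\ge\tau\},\qquad\hat hf\ge\tau/(16A^2)\ \text{ on }\{\hat h\ne0\}.
$$
Fix such a first half. For a candidate $q$, put
$$
 \chi=\frac{f^2}\delta\,\one\{|q|\le\delta\}+\one\{\hat h\ne0,\ \hat hq\le0\},\qquad S_q=\Ex\chi .
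$$

\emph{We show that $\cE(q)\le CS_q$.} Points with $|f|\ge\tau$ are covered by the second term of $\chi$. Fix a line $L$ in direction $j$. Let $L'$ be the set of its points with $|f|<\tau$ at which (iv) holds with this $j$. Dividing $L$ into $A$ intervals of length $1/A$ shows that
\begin{equation}\label{eq:margin}
 \big|\{x\in L':|f(x)|\le t\}\big|\le2A^2t\qquad\text{for all }t>0 .
\end{equation}
Let $t$ be the supremum of $|f|$ over the points of $L'$ with $fq\le0$. Then $\int_{L'}|f|\one\{fq\le0\}\le2A^2t^2$.

If $t>0$, choose such a point with $|f|\ge t/2$. From it, follow the segment of length $1/A$ along which $|f|$ increases. If $q$ has a zero in the first three quarters of this segment, then $|q|\le\delta$ and $|f|\ge t/2$ on an adjacent interval of length $c\delta$, because $q$ is $C$-Lipschitz. Otherwise $fq<0$ on the third quarter, where $|f|\ge\tau$. In both cases $\int_L\chi\ge ct^2$. Integrating over the lines and summing over $j$ proves the claim.

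\emph{We verify the conditions of Lemma~\ref{lem:descent}.} By (\ref{eq:margin}), $\PP_X(|f|\le4\delta)\le C\delta$. Write $Z_q=Z'+Z''$ according to the two terms of (\ref{eq:vreg}). On $\{|q|\le\delta\}$ we have $|p-q-f|\le2\delta$. At points of this set with $|f|>4\delta$,
$$
 \Ex(Z'\mid X)\ge f^2/(2A\delta),\qquad|Z'|\le2|f|/\delta .
$$
At its other points, $|\Ex(Z'\mid X)|\le C\delta$, $|Z'|\le6$ and $f^2/\delta\le16\delta$. The variable $Z''$ lies in $[c,C]$ on $\{\hat h\ne0,\ \hat hq\le0\}$ and vanishes elsewhere. Hence
$$
 \Ex Z_q\ge cS_q-C\delta^2,\qquad\Ex Z_q^2\le C(S_q+\delta^2)/\delta .
$$
Lemma~\ref{lem:descent} with $\Delta=C\delta^2$ yields $\Ex\,\cE(\hat f)\le C\delta^2+2/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a rational $\beta'\ge\beta$ and an odd integer $r\ge3$. Put $\nu=r\beta'$ for the first assertion and $\nu=0$ for the last. Let $k=s(r-1)$ and $\mu=2\nu+k/2-1$, so that $\mu-2\nu<k/2$. By the assumption on $\varrho$, we can choose $\beta'$ close to $\beta$ and $r$ large so that
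\begin{equation}\label{eq:exp}
 \varrho\,(r\beta'+\nu+k/2-1)>r\beta' .
\end{equation}
In this proof constants depend only on $s$, $\beta$ and $r$. We turn a method with rate $O(n^{-\varrho})$ into a test for noisy XOR with parameters $k,\mu,\nu$.

\emph{From equations to cubes.} Choose disjoint sets $V_{jl}\subset\{1,\dots,N\}$, for $j\le s$ and $l\le r$, each of size $\lfloor N/(sr)\rfloor$. Let $K=\lfloor N/(sr)\rfloor^r$, and identify $V_{j1}\times\dots\times V_{jr}$ with $\{0,\dots,K-1\}$.

Keep a pair $(S,y)$ if, for every $j$, the set $S$ has exactly one element in each of $r-1$ of the sets $V_{j1},\dots,V_{jr}$. This has probability at least some constant $2c_2>0$. For every $j$, add a uniform element of the omitted set. We obtain a uniform index $(i_1,\dots,i_s)\in\{0,\dots,K-1\}^s$. It is independent of the $s$ omitted positions, which are themselves independent and uniform. Averaging over these positions gives, in the planted case,
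$$
 \Ex(y\mid i_1,\dots,i_s,z)=\rho\prod_j\pi_j(i_j),\qquad
 \pi_j(v_1,\dots,v_r)=\Big(\prod_lz_{v_l}\Big)\Big(\frac1r\sum_lz_{v_l}\Big).
$$
Because $r$ is odd, $\pi_j=1$ if the $r$ signs agree. Otherwise $|\pi_j|\le1-2/r$. So $\pi_j$ takes values in $[-\gamma_0,1]$ with $\gamma_0=1-2/r$. In the null case the formula for the conditional mean holds with $\pi_j=0$.

\emph{The distribution.} Put $\gamma=1-1/r$ and $\tau=1/(2\lceil2N^{r\beta'}\rceil)$. Then $\tau\le\rho/2$ and $\tau\le K^{-\beta}$. Let $X$ be uniform, and let
$$
 \eta(x)=\tau\Big(\prod_jh_j(x_j)-\gamma\Big),\qquad h_j(t)=\sum_{i=0}^{K-1}\pi_j(i)\,\phi(Kt-i).
$$
By Lemma~\ref{lem:prod}, (ii) holds with $f=\tau\big(\sum_j\Lambda\circ h_j-\log\gamma\big)$. The components of $f$ have $C^\beta$-norm at most $C\tau K^\beta\le C$. So there is an $A$ such that this distribution lies in $\cP(\beta,A)$ for all $N$ and $z$, in the null case as well as the planted case.

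\emph{Sampling.} With probability $\tau/\rho$, take an unused kept pair and draw $X$ uniformly from its cube $\prod_j[i_j/K,(i_j+1)/K)$. Then let $Y=y$ with probability $\prod_j\phi(KX_j-i_j)$, and let $Y$ be a fair sign otherwise. With the remaining probability $1-\tau/\rho$, draw $X$ uniformly and, independently, a sign $Y$ with mean $-\tau\gamma/(1-\tau/\rho)$.

Given $z$, this produces independent observations from the above distribution. Finite precision causes an exponentially small error in total variation. With probability tending to one, the kept pairs suffice for
$$
 n=\lfloor c_2m\rho/\tau\rfloor\asymp N^{r\beta'+\nu+k/2-1}
$$
observations. By (\ref{eq:exp}), $n^{-\varrho}=o(\tau)$. A method with the asserted rate therefore returns a classifier with $\cE(\hat f)/\tau\to0$ in probability.

\emph{The test.} In the null case $\eta\equiv-\tau\gamma$, so the volume of the set classified as $+1$ tends to zero in probability. In the planted case, with probability tending to one, $z$ equals $+1$ on at least a third of each $V_{jl}$. The set on which all $h_j$ equal $1$ then has volume at least $c_3=(3^{-r}/2)^s$, and $\eta=\tau/r$ on it. Hence the volume classified as $+1$ is at least $c_3-o(1)$ in probability.

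Evaluate $\hat f$ at $N$ uniform points, and decide for the planted case if the fraction of positive predictions exceeds $c_3/2$. This test runs in polynomial time and both of its error probabilities tend to zero, contrary to the hypothesis.
\end{proof}

\end{document}
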